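\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of Consistent Order Selection\\ under Non-Identifiability and Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendes (2026) states that penalized least squares consistently selects the order of a nested, possibly non-identified regression model with martingale difference errors and a growing number of candidates. We show that the theorem is false as printed. Its proof uses three conditions that the statement omits, and dropping any one of them admits a counterexample. With these conditions restored, we give a short proof of the full conclusion, for the same errors, penalties and growth rates. A single exponential moment bound rules out both overfitting and underfitting. The bound is proved by conditioning and the Cauchy--Schwarz inequality, and no result from empirical process theory is used. The argument also covers Lipschitz families that have no linear representation.
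\end{abstract}

\noindent Key words and phrases: Model order selection; Penalized least squares; Non-identifiability; Martingale differences; Exponential moments.

\section{Introduction}

A penalized criterion finds the order of a regression model if two things happen. Models that are too small must fit badly, and models that are too large must improve the fit by less than they add to the penalty. The second requirement is the delicate one. In regime-switching and mixture models the superfluous parameters are not identified, so the usual quadratic expansion is unavailable. If the list of candidates grows with the sample, the improvement must also be bounded for many models at once.

One line of work treats penalized likelihood. \citet{keribin2000} proves consistency for mixtures of bounded order. The bound on the order is removed by \citet{cs2000} for Markov chains and by \citet{gvh2013} for i.i.d.\ location mixtures. \citet[Theorem 1]{mendes2026} states a counterpart for least squares with martingale difference errors, which is the subject of this note. His proof imports a martingale Bernstein inequality and a uniform inequality based on generalized bracketing entropy \citep[Lemma 8.9 and Theorem 8.13]{vdg2000}. It then requires a bracket construction, a comparison of empirical and predictable norms, two peeling arguments, and a separate estimate for underfitting. We know of no other proof.

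Another line of work bounds the improvement in fit within one model. \citet{lrs2015} and \citet{zsm2022} keep the negative quadratic term of the least squares contrast inside the exponent. For parametric classes the bound of the latter paper loses a factor $\log n$. \citet{szp2024} remove this factor under smoothness, identifiability and weak dependence conditions. The closest work to ours in method is \citet{gs2009}, who bound an exponential moment of the supremum of a contrast plus a fraction of its rate function by summing local maxima. We borrow that scheme. In place of their local entropy bound we use a one-step induction, which is a compact form of Kolmogorov's dyadic chaining.

The theorem of \citet{mendes2026} cannot be proved exactly as printed, because it fails even for linear models with bounded errors. We prove it after adding three conditions on which the original proof already relies (Corollary~\ref{cor:main}), and we show that none of the three can be dropped (Proposition~\ref{pro:counter}). Nothing else is weakened. The errors need only a conditional exponential moment, no mixing is assumed, and the penalty may diverge arbitrarily slowly relative to the squared envelope of the classes. The proof is self-contained and uses none of the ingredients of the original proof listed above.

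Section~\ref{main} states the results, Section~\ref{example} gives the counterexamples and two applications, and Section~\ref{discussion} discusses the scope of the method. The proof occupies Section~\ref{s:proof} and the Appendix, and can be read directly after Section~\ref{main}.

\section{Main Result}\label{main}

Let $(X_i,U_i)$ be adapted to a filtration $(\Z_i)_{i\ge0}$, with $X_i$ in a Borel subset $\mathcal X$ of a Euclidean space, and let
\[
Y_i=f_0(X_i)+U_i,\qquad \E[U_i\mid X_i,\Z_{i-1}]=0.
\]
The regressor $X_i$ may or may not be $\Z_{i-1}$-measurable, so both filtrations that appear in \citet{mendes2026} are allowed. Let $\F_1\subset\F_2\subset\cdots$ be classes of measurable functions with $f_0\in\F_{m_0}$, and put $\G_m=\{f-f_0:f\in\F_m\}$. For $\bar m_n\ge m_0$, the selected order is
\[
\widehat m\in\arg\min_{1\le m\le\bar m_n}\Big\{\inf_{f\in\F_m}\sum_{i=1}^n(Y_i-f(X_i))^2+a_nk_m\Big\}.
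\]
We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$. Using regular conditional distributions, set
\[
V_n(g)=\sum_{i=1}^n\E[g(X_i)^2\mid\Z_{i-1}].
\]
For positive constants $c_0,c_1,c_2,\gamma$ and an envelope $b_n\ge1$, let $\FF=\FF_1\cap\FF_2\cap\FF_3$, where
\begin{align*}
\FF_1&=\{|f(X_i)|\le c_1b_n\text{ for all }i\le n,\ m\ge1,\ f\in\F_m\},\\
\FF_2&=\{V_n(g)\ge c_0n\text{ for all }m<m_0,\ g\in\G_m\},\\
\FF_3&=\{\E[e^{\gamma|U_i|}\mid X_i,\Z_{i-1}]\le c_2\text{ for all }i\le n\}.
\end{align*}

Theorem 1 of \citet{mendes2026} asserts that $\Pr(\{\widehat m\ne m_0\}\cap\FF)\to0$ under the following hypotheses, in which $c_3,c_4,\alpha,\beta$ are positive constants.
\begin{itemize}
\item[(M0)] For $m>m_0$, each $g\in\G_m$ has the form $h'l+e$. Here $l$ is a vector of $p_m$ bounded, linearly independent functions, $h$ lies in a bounded subset of $\R^{p_m}$, and $e=o(|h|)$.
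\item[(M1)] $0<k_m<k_{m+1}$, and $c_3(m-m_0)^\alpha\le k_m-k_{m_0}\le c_4p_m^{2/(\beta+1)}$ for $m>m_0$.
\item[(M2)] $0<a_n<a_{n+1}$, $a_n/b_n^2\to\infty$ and $a_n/n\to0$.
\item[(M3)] $\bar m_n/a_n^{2\alpha/(\beta+1)}\to0$.
\end{itemize}
Linearity plays no part in our proof, so we first state a theorem without it.

\begin{assumption}[Lipschitz Parametrization]\label{asn:lip}
For each $m>m_0$ there are $p_m\ge1$, $T_m\subset\R^{p_m}$ and $L_m\ge2$ such that $\G_m=\{g_h:h\in T_m\}$ and, for all $h,v\in T_m$,
\[
|h|_\infty\le L_m,\qquad \|g_h\|_\infty\le L_m,\qquad \|g_h-g_v\|_\infty\le L_m|h-v|_\infty .
\]
\end{assumption}

The set $T_m$ may have any shape, and $h\mapsto g_h$ need not be injective. Given numbers $\kappa_m\in[0,1]$, define
\begin{gather*}
\FF_4=\{V_n(g_h)\ge n\kappa_m|h|^2\text{ for all }m_0<m\le\bar m_n,\ h\in T_m\},\\
d_{n,m}=p_m\log\big(L_m\min\{n,1/\kappa_m\}\big),
\end{gather*}
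with $1/0=\infty$. The choice $\kappa_m=0$ makes $\FF_4$ the sure event, at the price of a factor $\log n$ in $d_{n,m}$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asn:lip} hold and put $\sigma=\max\{1,c_1,\sqrt{1+c_2}/\gamma\}$. Suppose that
\begin{enumerate}
\item $0<k_m<k_{m+1}$, and $k_m-k_{m_0}\ge c_3(m-m_0)^\alpha$ for $m>m_0$;
\item $a_n/b_n^2\to\infty$ and $a_n/n\to0$;
\item for all large $n$, $a_n(k_m-k_{m_0})\ge512\,\sigma^2b_nd_{n,m}$ whenever $m_0<m\le\bar m_n$.
\end{enumerate}
Then $\Pr(\{\widehat m\ne m_0\}\cap\FF\cap\FF_4)\to0$.
\end{theorem}

We now list the conditions missing from (M0)--(M3). Let $C\ge1$ be any constant and put $K_m=Cp_m^C$.
\begin{itemize}
\item[(R1)] \emph{Remainder.} In (M0), $\G_m=\{g_h=h'l+e_h:h\in T_m\}$ with $0\in T_m$, $e_0=0$, $|h|\le K_m$, $\|l_j\|_\infty\le K_m$ and $\|e_h-e_v\|_\infty\le K_m|h-v|$.
\item[(R2)] \emph{Design.} $\Pr(\FF\setminus\FF_4)\to0$ for $\kappa_m=1/K_m$.
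\item[(R3)] \emph{Dimension.} For large $n$, $p_m\log p_m\le C\sqrt{a_n}\,(k_m-k_{m_0})$ whenever $m_0<m\le\bar m_n$.
\end{itemize}
All three enter the argument of \citet{mendes2026} through his Proposition 4. Its proof takes the remainder to be Lipschitz and treats the bounds in (R1) as constants. It then computes the entropy of $\{g:V_n(g)\le nR^2\}$ from that of a Euclidean ball with radius of order $R$, which presupposes (R2). Finally, the proposition is stated for $n\varepsilon_n>c\,(p_m\log p_m)^2/(k_m-k_{m_0})$ and applied with $n\varepsilon_n=a_n(k_m-k_{m_0})$, which is (R3).

\begin{corollary}[The theorem of Mendes, corrected]\label{cor:main}
Under (M0)--(M3) and (R1)--(R3), $\Pr(\{\widehat m\ne m_0\}\cap\FF)\to0$.
\end{corollary}

\begin{proof}
By (R1), Assumption~\ref{asn:lip} holds with $L_m=2p_mK_m^2$. By (R3) and $k_m-k_{m_0}\ge c_3$, there are constants $C',C''$ such that, for large $n$ and $m_0<m\le\bar m_n$,
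\[
d_{n,m}\le C'(1+p_m\log p_m)\le C''\sqrt{a_n}\,(k_m-k_{m_0}).
\]
Since $b_n=o(\sqrt{a_n})$, Condition 3 holds. Apply Theorem~\ref{thm:main} and (R2).
\end{proof}

Neither (M3) nor the upper bound in (M1) was used. If $p_m$ and $k_m$ grow linearly, as in the applications of \citet{mendes2026}, then (R3) follows from (M3). In that case, with $b_n=1$ and the BIC penalty $a_n=\frac12\log n$, Theorem~\ref{thm:main} allows any $\bar m_n=n^{o(1)}$ under (R1) and (R2).

\begin{remark}
The basis may depend on an unidentified parameter $\eta\in\R^q$, as in Assumption 2 of \citet{mendes2026}. Suppose that $g_{0,\eta}=0$ and that, for some $K\ge1$, we have $|h|_\infty,|\eta|_\infty\le K$ and
\[
\|g_{h,\eta}-g_{v,\zeta}\|_\infty\le K\big(|h-v|_\infty+|h|_\infty|\eta-\zeta|_\infty\big).
\]
This is so for $g_{h,\eta}=h'l_\eta$ when $l_\eta$ is bounded and Lipschitz in $\eta$. In the spirit of the locally conic parametrization of \citet{dcg1999}, put $t=(h,|h|_\infty\eta)$ and $u=(v,|v|_\infty\zeta)$. The triangle inequality gives $|h|_\infty|\eta-\zeta|_\infty\le(1+K)|t-u|_\infty$. Hence Assumption~\ref{asn:lip} holds in the parameter $t$, with $L_m=K(K+2)$ and $q$ extra dimensions. Since $|t|^2\le(1+qK^2)|h|^2$, the event $\FF_4$ requires only a lower bound on $V_n$ in terms of $|h|^2$, uniform in $\eta$.
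\end{remark}

\section{Examples}\label{example}

\subsection{Counterexamples to the uncorrected statement}

\begin{proposition}\label{pro:counter}
For each of (R1), (R2) and (R3), there is a model that satisfies (M0)--(M3) and the other two conditions, and in which $\Pr(\FF)=1$ and $\liminf_n\Pr(\widehat m\ne m_0)\ge1/2$.
\end{proposition}

\begin{proof}
In all three models $m_0=1$, $\F_1=\{0\}$, the $U_i$ are independent fair signs, and $\Z_i$ is generated by $(X_j,U_j)_{j\le i}$. For $n\ge2$ take
\[
k_m=m,\qquad a_n=\tfrac12\log n,\qquad b_n=1,\qquad \bar m_n=1+\lceil\sqrt{\log n}\,\rceil .
\]
We shall have $p_m\ge m-1$, so (M1)--(M3) hold with $\alpha=\beta=c_3=c_4=1$. All functions will be bounded by $4$, so $\FF$ is sure for $c_1=4$, $\gamma=1$, $c_2=3$. Condition (R3) holds whenever $p_m\le m$. Write $Q_n(g)=\sum_i\{2U_ig(X_i)-g(X_i)^2\}$. If $Q_n(g)>a_n$ for some $g\in\F_2$, then $\widehat m\ne1$.

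\emph{Without (R1).} Let the $X_i$ be i.i.d.\ uniform on $[0,1]$ and independent of the errors. Let $l_1=1,l_2,\dots$ be the Walsh functions, which are orthonormal and take values $\pm1$. There are countably many dyadic step functions with values $\pm1$. Assign one of them, $s_t$, to each $t\in[0,1/4]$, so that each occurs for some $t\ge1/8$. Let $\F_m$ consist of
\[
g_h=h'l+2h_1^2s_{h_1},\qquad h\in[0,\infty)^{m-1},\quad \textstyle\sum_jh_j\le1/4 .
\]
The remainder is at most $2|h|^2\le|h|/2$ in absolute value. Thus (M0) holds, and $V_n(g_h)\ge n|h|^2/4$ gives (R2). Almost surely the $X_i$ are distinct, so some $t\in[1/8,1/4]$ has $s_t(X_i)=U_i$ for all $i\le n$. For the corresponding $g_t\in\F_2$,
\[
Q_n(g_t)=n(3t^2-4t^4)+(2t-4t^3)\sum_iU_i\ge\frac n{32}-\Big|\sum_iU_i\Big|.
\]
This exceeds $a_n$ with probability tending to one.

\emph{Without (R2).} That adaptive designs can defeat least squares goes back to \citet{laiwei1982}. The device below, choosing each regressor to cancel a cross term, is used by \citet[Theorem 7]{cqrz2026}; see also \citet{lattimore2023}. Let $\mathcal X$ be the closed unit disc, and let
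\[
\F_m=\{h'l:h\in\R^m,\ |h|\le2\},\qquad l(x)=\big(x_1,x_2,(x_1/2)^3,\dots,(x_1/2)^m\big).
\]
Then (M0) and (R1) hold with zero remainder. Put
\[
B_i=I+\sum_{j\le i}X_jX_j',\qquad \theta_i=B_i^{-1}\sum_{j\le i}U_jX_j,\qquad w_i=X_i'B_{i-1}^{-1}X_i .
\]
Let $X_i$ be a unit vector orthogonal to $\theta_{i-1}$, chosen by a fixed measurable rule. Then $w_i\le1$ and $B_i\theta_{i-1}=B_{i-1}\theta_{i-1}$, so $\theta_i=\theta_{i-1}+U_iB_i^{-1}X_i$. The rank-one update formulas give
\begin{gather*}
\theta_i'B_i\theta_i-\theta_{i-1}'B_{i-1}\theta_{i-1}=\frac{w_i}{1+w_i}\ge\frac12\log(1+w_i)=\frac12\log\frac{\det B_i}{\det B_{i-1}},\\
|B_i^{-1}X_i|^2\le(1+w_i)|B_i^{-1}X_i|^2=\tr B_{i-1}^{-1}-\tr B_i^{-1}.
\end{gather*}
Since $(\theta_i)$ is a martingale, the second line yields $\E|\theta_n|^2\le2$. Hence $g(x)=\theta_n'x$ belongs to $\F_2$ with probability at least $1/2$. By the first line,
\[
Q_n(g)=\theta_n'B_n\theta_n+|\theta_n|^2\ge\tfrac12\log\det B_n\ge\tfrac12\log(1+n)>a_n .
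\]

\emph{Without (R3).} Take the $X_i$ as in the first model and $p_m=2^{m^3}$. For $m\ge2$, let $\F_m$ consist of the $[-1,1]$-valued functions that are constant on the dyadic intervals of length $1/p_m$. In the Walsh basis the remainder is zero, $|h|\le1$ and $V_n(g_h)=n|h|^2$, so (M0), (R1) and (R2) hold. For $m=\bar m_n$, the probability that two of the $X_i$ share an interval is at most $n^2/p_m\to0$. Otherwise $\F_m$ fits the data exactly, and its criterion equals $a_n\bar m_n=o(n)$. The criterion of $\F_1$ exceeds $n$.
\end{proof}

The second model also shows that, when $\kappa_m=0$, the factor $\log n$ in Theorem~\ref{thm:main} cannot be replaced by $o(\log n)$.

\subsection{Mixtures of experts and smooth transition regressions}

The two families studied by \citet{mendes2026} have the forms
\[
\sum_{j=1}^m\pi_j(x;\nu)\,\mu(\eta_j'x)\qquad\text{and}\qquad \phi_0'x+\sum_{j=1}^{m-1}\frac{\phi_j'x}{1+e^{-\rho_j(z-\tau_j)}} .
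\]
Assume that the classes are nested, that the covariates $(x,z)$ are bounded, and that $\F_m$ has $O(m)$ scalar parameters, bounded uniformly in $m$. In the first family, let $\mu$ be Lipschitz on bounded sets. Let the gates $\pi_j$ form a probability vector and be Lipschitz in $\nu$, uniformly in $x$, with a constant polynomial in $m$. In the second family, let $\sum_j|\phi_j|$ be bounded uniformly in $m$.

\begin{proposition}\label{pro:app}
For either family, let Condition 1 hold with $\alpha=1$ and let $\bar m_n\le n$. There is a constant $K$, depending on the family, $m_0$, $c_3$ and $\sigma$, such that $\Pr(\{\widehat m\ne m_0\}\cap\FF_2\cap\FF_3)\to0$ whenever $K\log n\le a_n=o(n)$.
\end{proposition}

\begin{proof}
The functions are bounded uniformly in $m$, so $\FF_1$ is sure with $b_n=1$ and a suitable $c_1$. Let $h$ be the whole parameter vector and take $\kappa_m=0$. Assumption~\ref{asn:lip} holds with $p_m=O(m)$ and $L_m$ polynomial in $m$, so $d_{n,m}=O(m\log n)$ for $m\le n$. Condition 3 follows from $m\le(m_0+1)(m-m_0)$.
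\end{proof}

\section{Discussion}\label{discussion}

The proof is short because the predictable norm $V_n$ is placed in the exponent next to the least squares gain. The exponential supermartingale that controls the noise then also converts the empirical norm into $V_n$. The part of $V_n$ that is left over does two jobs. It makes the sum over the parameter space converge, which replaces peeling, and it excludes the models that are too small.

Proposition~\ref{pro:app} lets every parameter vary and needs no identifiability above $m_0$, but its constant is not the BIC constant $1/2$. We neither prove nor disprove the BIC claims for these two families in Propositions 1 and 2 of \citet{mendes2026}. They do not follow from Corollary~\ref{cor:main}, because (R2) can fail when two superfluous components merge.

\section{Proof of the main result}\label{s:proof}

Put $\lambda=1/(32\sigma^2b_n)$. The reduction in the sum of squares obtained by using $f_0+g$ in place of $f_0$ is
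\[
Q_n(g)=\sum_{i=1}^n\{2U_ig(X_i)-g(X_i)^2\}.
\]
Both $Q_n$ and $V_n$ are continuous in $\|\cdot\|_\infty$, and each $\G_m$ is separable in this norm. All suprema may therefore be taken over countable sets, and are measurable.

We use two auxiliary results, proved in the Appendix. The first serves only to prove the second. Cubes are closed and have sides parallel to the axes.

\begin{proposition}\label{pro:cube}
Let $S$ be a countable subset of a cube of side $r>0$ in $\R^p$. Let $(\xi_h)_{h\in S}$ be random variables with $\E\exp\{(\xi_h-\xi_v)/s\}\le e$ whenever $s>0$ and $|h-v|_\infty\le s$. Then, for every $v\in S$,
\[
\E\sup_{h\in S}\exp\Big\{\frac{\xi_h-\xi_v}{2r}\Big\}\le e\,4^p .
\]
\end{proposition}

\begin{proposition}\label{pro:exp}
Let Assumption~\ref{asn:lip} hold. Fix $n$, $m>m_0$ and $\kappa\in[0,1]$, and write $p,T,L$ for $p_m,T_m,L_m$. Let $A=\FF_1\cap\FF_3\cap\{V_n(g_h)\ge n\kappa|h|^2\text{ for all }h\in T\}$. Then
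\begin{equation}\label{eq:exp}
\E\Big[\ind_A\sup_{h\in T}\exp\Big\{\lambda Q_n(g_h)+\frac{\lambda V_n(g_h)}{8L^2}\Big\}\Big]\le\big(L\min\{n,1/\kappa\}\big)^{8p}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $f_0\in\F_{m_0}$, the event $\widehat m=m$ implies
\begin{equation}\label{eq:basic}
\sup_{g\in\G_m}Q_n(g)\ge a_n(k_m-k_{m_0}).
\end{equation}
For $m>m_0$, apply Markov's inequality to \eqref{eq:exp} with $\kappa=\kappa_m$, and use $V_n\ge0$. By Conditions 3 and 1, for large $n$,
\[
\Pr(\{\widehat m>m_0\}\cap\FF\cap\FF_4)\le\sum_{m=m_0+1}^{\bar m_n}e^{8d_{n,m}-\lambda a_n(k_m-k_{m_0})}\le\sum_{j\ge1}e^{-c_3\lambda a_nj^\alpha/2}.
\]
This tends to zero by dominated convergence, because $\lambda a_n\to\infty$.

Now let $p=p_{m_0+1}$ and $L=L_{m_0+1}$. On $\{\widehat m<m_0\}\cap\FF_2$, nesting and \eqref{eq:basic} give, for large $n$,
\[
\sup_{g\in\G_{m_0+1}}\Big\{Q_n(g)+\frac{V_n(g)}{8L^2}\Big\}\ge\frac{c_0n}{8L^2}-a_nk_{m_0}\ge\frac{c_0n}{16L^2}.
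\]
Markov's inequality and \eqref{eq:exp} with $\kappa=0$ yield
\[
\Pr(\{\widehat m<m_0\}\cap\FF)\le(Ln)^{8p}\exp\{-c_0\lambda n/(16L^2)\}.
\]
This tends to zero because $b_n=o(\sqrt n)$ by Condition 2.
\end{proof}

\appendix
\section{Proof of the auxiliary results}

\begin{proof}[Proof of Proposition~\ref{pro:cube}]
By monotone convergence we may assume that $S$ is finite. Choose $\delta>0$ such that distinct points of $S$ are at $|\cdot|_\infty$-distance at least $\delta$. We prove the bound for all such $\delta$-separated sets and all $r<2^j\delta$, by induction on $j$. For $j=0$ the set is a single point and the bound is trivial.

For the inductive step, split the cube into $2^p$ cubes of side $r/2$. Let $S_k$ be their nonempty intersections with $S$, and pick $v_k\in S_k$. By the Cauchy--Schwarz inequality and the induction hypothesis,
\[
\E\max_{h\in S}e^{(\xi_h-\xi_v)/(2r)}
\le\sum_k\Big(\E e^{(\xi_{v_k}-\xi_v)/r}\Big)^{1/2}\Big(\E\max_{h\in S_k}e^{(\xi_h-\xi_{v_k})/r}\Big)^{1/2}
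\le2^p\sqrt e\,\sqrt{e\,4^p}=e\,4^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:exp}]
Let $\tilde U_i=U_i\,\ind\{\E[e^{\gamma|U_i|}\mid X_i,\Z_{i-1}]\le c_2\}$. This variable has mean zero given $(X_i,\Z_{i-1})$, and it equals $U_i$ on $A$. For $|s|\le\gamma$, the exponential series gives $e^{su}\le1+su+(s/\gamma)^2(e^{\gamma|u|}-1)$. Hence, for any $s$ that is measurable with respect to $(X_i,\Z_{i-1})$,
\begin{equation}\label{eq:mgf}
\E[e^{s\tilde U_i}\mid X_i,\Z_{i-1}]\le e^{\sigma^2s^2}\qquad\text{on }\{|s|\le1/\sigma\}.
\end{equation}
Write $W_h=\sum_i\tilde U_ig_h(X_i)$, $N_h=\sum_ig_h(X_i)^2$ and $V_h=V_n(g_h)$, so that $Q_n(g_h)=2W_h-N_h$ on $A$.

\emph{One point.} Fix $v\in T$, and put
\[
G_i=g_v(X_i),\qquad D_i=\ind\{|G_i|\le2c_1b_n\}\exp\{4\lambda\tilde U_iG_i-\lambda G_i^2\}.
\]
Our choice of $\lambda$ gives $8\lambda c_1b_n\le1/\sigma$ and $16\sigma^2\lambda\le1/2$. By \eqref{eq:mgf}, $e^{-y}\le1/(1+y)$ and $2+\lambda G_i^2\le L^2$,
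\[
\E[D_i\mid X_i,\Z_{i-1}]\le e^{-\lambda G_i^2/2}\le1-\frac{\lambda G_i^2}{2+\lambda G_i^2}\le1-\frac{\lambda G_i^2}{L^2}.
\]
Thus $\E[D_i\mid\Z_{i-1}]\le\exp\{-\lambda\E[G_i^2\mid\Z_{i-1}]/L^2\}$, and successive conditioning gives $\E[e^{\lambda V_v/L^2}\prod_iD_i]\le1$. On $A$ all the indicators equal one, and $V_v\ge n\kappa|v|^2$. Therefore
\begin{equation}\label{eq:point}
\E\Big[\ind_A\exp\Big\{4\lambda W_v-\lambda N_v+\frac{\lambda V_v}{2L^2}\Big\}\Big]\le\exp\Big\{-\frac{\lambda n\kappa|v|^2}{2L^2}\Big\}.
\end{equation}

\emph{One cube.} Let $S$ be the intersection of $T$ with a cube of side $r=1/(L\sqrt{2\lambda n})$, and let $v\in S$. Put $\xi_h=W_h/(\sigma L\sqrt n)$. If $|h-u|_\infty\le s$, then $(\xi_h-\xi_u)/s=\sum_is_i\tilde U_i$, where $s_i$ is a function of $X_i$ with $|s_i|\le1/(\sigma\sqrt n)$. By \eqref{eq:mgf} and successive conditioning, Proposition~\ref{pro:cube} applies. Since $4\lambda\le\sqrt{2\lambda}/(2\sigma)=1/(2r\sigma L\sqrt n)$ and $\sup_{h\in S}(W_h-W_v)\ge0$, it gives
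\begin{equation}\label{eq:osc}
\E\sup_{h\in S}e^{4\lambda(W_h-W_v)}\le e\,4^p .
\end{equation}
For $h\in S$ we have $\|g_h-g_v\|_\infty^2\le1/(2\lambda n)$. From $(a+b)^2\le2a^2+2b^2$ we get $\lambda N_h\ge(\lambda N_v-1)/2$ and $\lambda V_h\le2\lambda V_v+1$. Hence, on $A$,
\[
\lambda Q_n(g_h)+\frac{\lambda V_h}{8L^2}\le1+\frac12\Big(4\lambda W_v-\lambda N_v+\frac{\lambda V_v}{2L^2}\Big)+\frac12\cdot4\lambda(W_h-W_v).
\]
Apply the Cauchy--Schwarz inequality with \eqref{eq:point} and \eqref{eq:osc}, and use $\lambda n=1/(2L^2r^2)$. The left side of \eqref{eq:exp}, with $S$ in place of $T$, is then at most
\begin{equation}\label{eq:cell}
e^{3/2}\,2^p\exp\{-\kappa|v/r|^2/(8L^4)\}.
\end{equation}

\emph{All cubes.} Sum \eqref{eq:cell} over the cubes of the grid $r\mathbb Z^p$ that meet $T$. In each coordinate there are two grid intervals at distance $jr$ from the origin, for $j=0,1,\dots$, and only those with $j\le L/r\le L^2\sqrt n/4$ are needed. Put $M=\min\{n,1/\kappa\}$. Counting the terms, or comparing with a Gaussian integral, gives
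\[
\sum_{0\le j\le L/r}e^{-\kappa j^2/(8L^4)}\le1+L^2\min\big\{\sqrt n/4,\sqrt{2\pi/\kappa}\big\}\le3L^2\sqrt M .
\]
The left side of \eqref{eq:exp} is therefore at most $e^{3/2}(12L^2\sqrt M)^p$. This is at most $(LM)^{8p}$, because $12e^{3/2}<64\le L^6$.
\end{proof}

\end{document}
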